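\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath, amssymb, cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}

\newcommand{\opt}{\mathrm{opt}}
\newcommand{\con}{\mathrm{con}}
\newcommand{\Tk}{\mathsf{T}_{k}}
\newcommand{\Ts}{\mathsf{T}^{\ast}}
\newcommand{\aS}{\alpha_{\Sigma}}

\begin{document}

\title{\LARGE \bf Elementary Proofs of A-AIMD Convergence and Optimal Allocation under Allowable Over-Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives short, self-contained proofs for the over-scheduling model of Ren, Vlahakis, Athanasopoulos and Jungers. Under their tuning condition and a constant arrival rate, convergence of the average-based additive increase multiplicative decrease (A-AIMD) recursion follows from expanding one weighted sum of squares, and boundedness of the backlog follows by summation. Neither eigenvalues nor joint spectral radii are needed. For feasible loads and their service costs, we also derive their optimal allocation from two scalar problems per node, without KKT conditions. Their formulas for the optimal rates are confirmed, while their rule for counting the active nodes is corrected.
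\end{abstract}

\section{Introduction}
\label{sec-intro}

A distributed computing system has to decide how fast requests are sent to each node and how fast each node works. The additive increase multiplicative decrease (AIMD) algorithm \cite{Chiu, Corless} makes the first decision with little communication. If the total scheduling rate never exceeds the arrival rate, however, requests accumulate at the dispatcher. Ren, Vlahakis, Athanasopoulos and Jungers \cite{Source} therefore allow a bounded amount of over-scheduling. Their central result \cite[Thm.~2]{Source} is that, under a tuning condition, the resulting average-based AIMD (A-AIMD) mechanism converges and has bounded backlog. They also compute the rates that minimize a combination of response time and service cost \cite[Thm.~1]{Source}.

The convergence proofs that we know for such mechanisms are spectral. Following the matrix analysis of classical AIMD \cite{Berman}, the mechanism without a cap on over-scheduling is treated in \cite{Vlahakis} by a diagonal symmetrization, the interlacing theorem for rank-one perturbations, and a determinant argument. In \cite{Source} this analysis is repeated for a second mode, and the two modes are combined through three results on the joint spectral radius from \cite{Jungers}. Rank-one perturbations and the joint spectral radius are also the tools of the later work \cite{Switching} on peak-bounded workloads. The allocation problem, which is close to that of \cite{Tang}, is not convex. It is handled in \cite{Ren, Source} through a constraint qualification, a case analysis of the KKT conditions, and an external uniqueness theorem.

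In this paper, both theorems are proved by direct computation, and no cited result is used in a proof. For convergence, we measure the error by $\sum_i e_i^2/\alpha_i$, where $\alpha_i$ is the additive rate of node $i$. In this norm the multiplicative decrease is a contraction, while the additive increase acts on the error as a reflection or an orthogonal projection. A single identity thus covers both modes. For the allocation, we replace each scheduling rate by the utilization of its node. The Lagrangian can then be minimized globally, one variable at a time. The formulas of \cite{Source} are recovered whenever its prescription defines a strategy. That prescription can fail at a feasible load, and we give one that works at all feasible loads.

Several ingredients are borrowed. The factorization of the mode matrices, a diagonal scaling close to ours, and the summation of the backlog increments appear in \cite{Vlahakis, Source}. The inequality that we use for reflections and projections is the classical one from relaxation methods \cite{Motzkin}. Node prices are taken from \cite{Tang, Ren}, certifying optimality by minimizing a Lagrangian is Everett's principle \cite{Everett}, and square-root load formulas are familiar from queueing \cite{Bell}. Our contribution is the choice of norm and of variables that lets these facts replace the spectral and KKT analyses.

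Section~\ref{sec-problem} recalls the model. Section~\ref{sec-optimal} treats the allocation, and Section~\ref{sec-aimd}, which is independent of it apart from a closing remark, proves convergence. Examples and conclusions follow in Sections~\ref{sec-example} and~\ref{sec-conclusion}. The two theorems are numbered as in \cite{Source}.

\textbf{Notation.} Sums over $i$ run through $\mathcal{N}:=\{1,\ldots,n\}$. For $\alpha,\beta\in\mathbb{R}^n$ with $\alpha_i>0$ and $\beta_i\in(0,1)$, we put $\aS:=\sum_i\alpha_i$, $B:=\mathrm{diag}\{\beta\}$, $\beta_{\max}:=\max_i\beta_i$ and
\begin{equation*}
\|x\|^2:=\sum_i x_i^2/\alpha_i,\qquad x\in\mathbb{R}^n .
\end{equation*}

\section{Problem Formulation}
\label{sec-problem}

Requests reach a dispatcher with unlimited storage at a constant rate $\lambda>0$. Node $i$ receives them at the scheduling rate $u_i$ and has service rate $\gamma_i$. The dispatcher's backlog $\delta$ obeys
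\begin{equation}
\label{eq-backlog}
\dot\delta(t)=\lambda-\sum_i u_i(t).
\end{equation}
Over-scheduling is allowed up to the total rate $\phi\lambda$, where $\phi>1$. The following assumption concerns only the allocation problem.

\begin{assumption}
\label{asp-1}
Each node has a capacity $\gamma_i^{\max}>0$, and $\phi\lambda<\sum_i\gamma_i^{\max}$. A node is either switched off, with $u_i=\gamma_i=0$ and zero cost, or satisfies $0\le u_i<\gamma_i\le\gamma_i^{\max}$.
\end{assumption}

The inequality on $\phi\lambda$ holds exactly when the nodes are able to carry this load.

\subsection{Average-based AIMD Mechanism}

At each event time $t_k$, rate $u_i$ is multiplied by $\beta_i$, after which it grows with slope $\alpha_i$. With $u^k:=u(t_k)$, $s_k:=\beta^{\top}u^k$ and $\delta^k:=\delta(t_k)$, integrating \eqref{eq-backlog} gives
\begin{align}
u(t_k+\tau)&=Bu^k+\alpha\tau, \nonumber\\
\label{eq-cycle}
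\delta(t_k+\tau)&=\delta^k+\tau\left(\lambda-s_k-\tfrac12\aS\tau\right)
\end{align}
for $0<\tau\le\Tk:=t_{k+1}-t_k$. The cycle ends when the mean total rate $s_k+\frac12\aS\tau$ reaches $\lambda$ or the current total rate $s_k+\aS\tau$ reaches $\phi\lambda$, whichever comes first. Thus
\begin{subequations}
\label{eq-system}
\begin{align}
\label{eq-period}
\aS\Tk&=\min\{2(\lambda-s_k),\ \phi\lambda-s_k\},\\
\label{eq-rate}
u^{k+1}&=Bu^k+\alpha\Tk,\\
\label{eq-delta}
\delta^{k+1}&=\delta^k+\Tk\left(\lambda-s_k-\tfrac12\aS\Tk\right).
\end{align}
\end{subequations}
The first entry attains the minimum exactly when $s_k\ge(2-\phi)\lambda$. Hence \eqref{eq-period}--\eqref{eq-rate} is the two-mode switched system \cite[Eq.~(25)]{Source}.

The recursion \eqref{eq-system} makes sense for every $u^0\in\mathbb{R}^n$. It describes a trajectory in continuous time when all $\Tk$ are nonnegative, as is taken for granted in \cite{Source}. Our analysis of the recursion does not need this property.

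\begin{problem}
(1) Determine the optimal scheduling and service rates at the load $\phi\lambda$. (2) Show that, for suitably tuned parameters, the rates in \eqref{eq-system} converge and the backlog is bounded.
\end{problem}

\section{Optimal Scheduling and Allocation}
\label{sec-optimal}

\subsection{Cost Function and Optimization Problem}

Let $K>0$ and $\varphi_i(\gamma):=a_i\gamma^{b_i}+c_i\gamma+d_i$, with $a_i,c_i,d_i>0$ and $b_i>1$. Over the rates admitted by Assumption~\ref{asp-1}, the problem of \cite{Source} is
\begin{equation}
\label{eq-opt}
\begin{aligned}
\min\quad&\mathcal{J}:=\frac1\lambda\sum_i u_i\left(\frac{1}{\gamma_i-u_i}+K\varphi_i(\gamma_i)\right)\\
\text{s.t.}\quad&\sum_i u_i=\phi\lambda .
\end{aligned}
\end{equation}

\subsection{Optimal Strategy under Over-Scheduling}

Label the nodes so that their prices
\begin{equation*}
\theta_i:=\phi\min_{0<\gamma\le\gamma_i^{\max}}\{\gamma^{-1}+K\varphi_i(\gamma)\}
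\end{equation*}
satisfy $\theta_1\le\cdots\le\theta_n$, and put $\theta_{n+1}:=\infty$. The left side of
\begin{equation}
\label{eq-g}
K\phi\left(\varphi_i(\gamma)+\gamma\varphi_i'(\gamma)\right)=\theta
\end{equation}
is continuous and strictly increasing on $[0,\gamma_i^{\max}]$. Let $g_i(\theta)$ be the solution in this interval, clipped to $0$ or $\gamma_i^{\max}$ when $\theta$ is too small or too large. Then $g_i$ is continuous and nondecreasing. Define $U_i(\theta):=0$ for $\theta\le\theta_i$,
\begin{equation*}
U_i(\theta):=g_i(\theta)-\sqrt{\frac{\phi g_i(\theta)}{\theta-K\phi\varphi_i(g_i(\theta))}}\quad\text{for }\theta>\theta_i,
\end{equation*}
and $U:=\sum_iU_i$.

\begin{theorem}
\label{thm-1}
Under Assumption~\ref{asp-1}, the following holds for the problem \eqref{eq-opt}.
\begin{enumerate}
\item The equation $U(\theta)=\phi\lambda$ has exactly one solution. It satisfies $\theta_{n^\ast}<\theta\le\theta_{n^\ast+1}$, where $n^\ast:=\max\{k\in\mathcal{N}:U(\theta_k)<\phi\lambda\}$.
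\item For this $\theta$, a global minimizer is
\begin{equation}
\label{eq-solution}
(u_i^{\opt},\gamma_i^{\opt})=
\begin{cases}
(U_i(\theta),g_i(\theta)), & i\le n^\ast,\\
(0,0), & i>n^\ast .
\end{cases}
\end{equation}
It is unique apart from the service rates of the nodes that receive no requests.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $p_i(\gamma,\theta):=\gamma(\theta/\phi-K\varphi_i(\gamma))$. Its derivative in $\gamma$ is strictly decreasing and vanishes when \eqref{eq-g} holds. So $g_i(\theta)$ is its unique maximizer on $[0,\gamma_i^{\max}]$. Call the maximum $P_i(\theta)$. By the definition of $\theta_i$, we have $P_i(\theta)>1$ if and only if $\theta>\theta_i$. Hence $U_i$ is well defined, and
\begin{equation*}
U_i=g_ir_i,\qquad r_i:=1-\max\{P_i,1\}^{-1/2}.
\end{equation*}

The function $P_i$ is continuous. On $(\theta_i,\infty)$ it increases strictly and without bound, because $g_i>0$ there. Thus $U$ is continuous, vanishes up to $\theta_1$, and then increases strictly with limit $\sum_i\gamma_i^{\max}>\phi\lambda$. This proves the first item and shows that \eqref{eq-solution} is feasible.

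Fix this $\theta$. For any feasible point, let $\rho_i:=u_i/\gamma_i\in[0,1)$, with $\rho_i:=0$ for a node that is off. Since $\sum_iu_i=\phi\lambda$,
\begin{align*}
\lambda(\mathcal{J}-\theta)
&=\sum_i\left(\frac{\rho_i}{1-\rho_i}-\rho_i\,p_i(\gamma_i,\theta)\right)\\
&\ge\sum_i\left(\frac{\rho_i}{1-\rho_i}-\rho_iP_i\right)\\
&\ge\sum_i\left(\frac{r_i}{1-r_i}-r_iP_i\right).
\end{align*}
For the last step, the derivative $(1-\rho)^{-2}-P_i$ of $\rho/(1-\rho)-\rho P_i$ is strictly increasing, so $r_i$ is the unique minimizer on $[0,1)$. The final sum does not depend on the feasible point. Equality holds throughout exactly when $\rho_i=r_i$ for all $i$ and $\gamma_i=g_i(\theta)$ whenever $r_i>0$. This is the second item.
\end{proof}

Theorem~1 of \cite{Source} has the same formulas \eqref{eq-solution}, but uses a finite $\theta_{n+1}$ and selects $n^\ast$ by the test
\begin{equation}
\label{eq-test}
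\sum_{i\le k}\left(g_i(\theta_k)-\frac{1}{\sqrt{K\varphi_i'(g_i(\theta_k))}}\right)\le\phi\lambda .
\end{equation}
It then takes a $\theta\in(\theta_{n^\ast},\theta_{n^\ast+1}]$ at which the rates sum to $\phi\lambda$. Any such $\theta$ solves $U(\theta)=\phi\lambda$ and exceeds exactly $n^\ast$ prices. So the strategy of \cite{Source}, whenever it exists, is that of Theorem~\ref{thm-1}. Section~\ref{sec-example} shows that it need not exist when a node runs at capacity, which is why we changed the rule.

\section{A-AIMD Mechanism}
\label{sec-aimd}

\subsection{Convergence under Over-Scheduling}

We now prove the main result. Put
\begin{equation*}
M:=\sum_i\frac{1+\beta_i}{1-\beta_i}\alpha_i,\qquad
\Ts:=\frac{2\lambda}{M},\qquad
u_i^{\con}:=\frac{\alpha_i\Ts}{1-\beta_i}.
\end{equation*}

\begin{theorem}
\label{thm-2}
Let $\lambda>0$, $\phi\in(1,2)$, $\alpha_i>0$ and $\beta_i\in(0,1)$ satisfy
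\begin{equation}
\label{eq-tuning}
\phi=1+\aS/M .
\end{equation}
Then the following holds for \eqref{eq-system}, from every initial state.
\begin{enumerate}
\item The rates converge to the fixed point $u^{\con}$, with $\|u^k-u^{\con}\|\le\beta_{\max}^k\|u^0-u^{\con}\|$.
\item The sequence $\delta^k$ is bounded. When the $\Tk$ are nonnegative, so that $\delta(t)$ is defined between events, $\delta(t)$ is bounded as well.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $s^\ast:=\beta^{\top}u^{\con}$. The definitions give $u^{\con}=Bu^{\con}+\alpha\Ts$ and $\sum_i(1+\beta_i)u_i^{\con}=2\lambda$, whence $2s^\ast+\aS\Ts=2\lambda$. Condition \eqref{eq-tuning} says that $\aS\Ts=2(\phi-1)\lambda$. Therefore $s^\ast=(2-\phi)\lambda$ and
\begin{equation}
\label{eq-equilibrium}
\aS\Ts=2(\lambda-s^\ast)=\phi\lambda-s^\ast .
\end{equation}
Write $e^k:=u^k-u^{\con}$ and $\sigma_k:=\beta^{\top}e^k=s_k-s^\ast$. Subtracting \eqref{eq-equilibrium} from \eqref{eq-period} yields
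\begin{equation}
\label{eq-sector}
\aS(\Tk-\Ts)=\min\{-2\sigma_k,-\sigma_k\}=-\kappa_k\sigma_k
\end{equation}
with $\kappa_k\in\{1,2\}$. So $e_i^{k+1}=\beta_ie_i^k-\alpha_i\kappa_k\sigma_k/\aS$. Squaring, dividing by $\alpha_i$ and summing over $i$, we obtain
\begin{equation}
\label{eq-key}
\begin{aligned}
\|e^{k+1}\|^2&=\|Be^k\|^2-\kappa_k(2-\kappa_k)\,\sigma_k^2/\aS\\
&\le\beta_{\max}^2\|e^k\|^2 .
\end{aligned}
\end{equation}
This proves the first item.

By \eqref{eq-equilibrium} and \eqref{eq-sector}, equation \eqref{eq-delta} becomes
\begin{equation*}
\delta^{k+1}-\delta^k=-\left(1-\tfrac12\kappa_k\right)\sigma_k\Tk .
\end{equation*}
Here $\sigma_k\to0$ geometrically, and $\Tk\to\Ts$ by \eqref{eq-sector}. The increments are therefore summable, and $\delta^k$ is bounded. Since $s_k$ and $\Tk$ are bounded too, \eqref{eq-cycle} bounds $\delta(t)$ between events.
\end{proof}

The computation \eqref{eq-key} is valid for any vector and either value of $\kappa_k$. Both mode matrices $B-\kappa\alpha\beta^{\top}/\aS$, $\kappa\in\{1,2\}$, thus have induced norm at most $\beta_{\max}$. The joint spectral radius estimate \cite[Prop.~1]{Source}, on which the original proof rests, is a by-product.

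\subsection{Tuning of AIMD Parameters}

After \eqref{eq-sector}, the proof used only that $0\le\kappa_k\le2$. This identifies the role of the tuning condition. It also covers the variant in which a negative period, which occurs when $s_k>\lambda$, is replaced by an immediate further decrease.

\begin{corollary}
\label{cor-1}
Let $\lambda>0$, $\alpha_i>0$, $\beta_i\in(0,1)$ and $\phi_0:=1+\aS/M$.
\begin{enumerate}
\item Both conclusions of Theorem~\ref{thm-2} hold for every $\phi\ge\phi_0$. They continue to hold if $\Tk$ is replaced by $\max\{\Tk,0\}$.
\item If $1<\phi<\phi_0$, some trajectory has unbounded backlog.
\end{enumerate}
\end{corollary}

\begin{proof}
Identity \eqref{eq-equilibrium} holds with $\phi_0$ in place of $\phi$. For $\phi\ge\phi_0$, it follows that
\begin{equation*}
\aS(\Tk-\Ts)=\min\{-2\sigma_k,\ (\phi-\phi_0)\lambda-\sigma_k\},
\end{equation*}
which lies between $0$ and $-2\sigma_k$. Replacing a negative $\Tk$ by $0$ moves it towards $\Ts$ and preserves this property. In both cases $\aS(\Tk-\Ts)=-\kappa_k\sigma_k$ with $\kappa_k\in[0,2]$, as required.

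For $\phi<\phi_0$, take $q:=\phi/\phi_0<1$ and $u^0:=qu^{\con}$. Then $\phi\lambda-s_0=q\aS\Ts<2(\lambda-s_0)$, so $\mathsf{T}_0=q\Ts$ and $u^1=u^0$. By \eqref{eq-delta}, every cycle adds $q(1-q)\lambda\Ts>0$ to the backlog.
\end{proof}

To connect the two theorems for $\phi\in(1,2)$, keep only the nodes $i\le n^\ast$ and set $\alpha_i:=u_i^{\opt}$ and $\beta_i:=(2-\phi)/\phi$. Then $M=\phi\lambda/(\phi-1)$, so \eqref{eq-tuning} holds, $\Ts=1-\beta_i$ and $u^{\con}=u^{\opt}$. This is one solution of the design equations in \cite[Sec.~IV-B]{Source}.

\section{Numerical Results}
\label{sec-example}

The first example shows that the test \eqref{eq-test} can fail. Let $n=2$, $K=1$, $\phi=3/2$, $\lambda=1/6$, $\gamma_1^{\max}=1$, $\gamma_2^{\max}=2$, and
\begin{equation*}
\varphi_1(\gamma)=(\gamma^2+\gamma+1)/3,\qquad\varphi_2=\varphi_1+3 .
\end{equation*}
Then $\theta_1=2\phi$ and $\theta_2=5\phi$. The upper threshold of \cite{Source} is $26\phi/3$, so the hypotheses there are met. Since $g_i(\theta_2)=1$ and $\varphi_i'(1)=1$ for both nodes, the sum in \eqref{eq-test} is $0$ for $k=2$, and the test selects two nodes. But $P_1(\theta_2)=4$, so $U(\theta_2)=1/2>\phi\lambda=1/4$, and no $\theta>\theta_2$ gives the required load. Theorem~\ref{thm-1} gives $n^\ast=1$, $\theta=25\phi/9$ and $(u_1^{\opt},\gamma_1^{\opt})=(1/4,1)$.

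The second example shows that the factor $\beta_{\max}$ in Theorem~\ref{thm-2} cannot be lowered in general. Let $\lambda=2$, $\phi=3/2$, $\alpha=(1,1)$ and $\beta=(1/3,1/3)$. Then \eqref{eq-tuning} holds, $\Ts=1$ and $u^{\con}=(3/2,3/2)$. Starting from $u^0=(3,0)$, every $\sigma_k$ is zero and $e^k=3^{-k}e^0$.

\section{Conclusion}
\label{sec-conclusion}

Under the tuning condition of \cite{Source}, convergence of the A-AIMD recursion and boundedness of its backlog both follow from \eqref{eq-key}. The same argument applies to every larger over-scheduling factor, while for every smaller one the backlog can diverge. At feasible loads, the optimal allocation follows by optimizing the service rate and the utilization of each node in turn, which also gives the correct set of active nodes.

\begin{thebibliography}{99}

\bibitem{Chiu}
D.-M. Chiu and R. Jain, ``Analysis of the increase and decrease algorithms for congestion avoidance in computer networks,'' \emph{Computer Networks and ISDN Systems}, vol.~17, pp.~1--14, 1989.

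\bibitem{Corless}
M. Corless, C. King, R. Shorten, and F. Wirth, \emph{AIMD Dynamics and Distributed Resource Allocation}. SIAM, 2016.

\bibitem{Source}
W. Ren, E. Vlahakis, N. Athanasopoulos, and R. M. Jungers, ``Optimal resource scheduling and allocation under allowable over-scheduling,'' arXiv:2204.00038, 2022.

\bibitem{Berman}
A. Berman, R. Shorten, and D. Leith, ``Positive matrices associated with synchronised communication networks,'' \emph{Linear Algebra and its Applications}, vol.~393, pp.~47--54, 2004.

\bibitem{Vlahakis}
E. Vlahakis, N. Athanasopoulos, and S. McLoone, ``AIMD scheduling and resource allocation in distributed computing systems,'' arXiv:2109.02589, 2021.

\bibitem{Jungers}
R. M. Jungers, \emph{The Joint Spectral Radius: Theory and Applications}. Springer, 2009.

\bibitem{Switching}
E. Vlahakis, R. Jungers, N. Athanasopoulos, and S. McLoone, ``AIMD-inspired switching control of computing networks,'' \emph{IEEE Transactions on Control of Network Systems}, 2023.

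\bibitem{Tang}
J. Tang, W. P. Tay, and Y. Wen, ``Dynamic request redirection and elastic service scaling in cloud-centric media networks,'' \emph{IEEE Transactions on Multimedia}, 2014, doi:10.1109/TMM.2014.2308726.

\bibitem{Ren}
W. Ren, E. Vlahakis, N. Athanasopoulos, and R. Jungers, ``Optimal resource scheduling and allocation in distributed computing systems,'' arXiv:2112.00708, 2021.

\bibitem{Motzkin}
T. S. Motzkin and I. J. Schoenberg, ``The relaxation method for linear inequalities,'' \emph{Canadian Journal of Mathematics}, vol.~6, pp.~393--404, 1954.

\bibitem{Everett}
H. Everett III, ``Generalized Lagrange multiplier method for solving problems of optimum allocation of resources,'' \emph{Operations Research}, vol.~11, pp.~399--417, 1963.

\bibitem{Bell}
C. E. Bell and S. Stidham, Jr., ``Individual versus social optimization in the allocation of customers to alternative servers,'' \emph{Management Science}, vol.~29, pp.~831--839, 1983.

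\end{thebibliography}

\end{document}
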